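\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ak}{A^{(k)}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{On the Degrees and the Spectral Radius of the Fr\'echet Mean and Median Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Degrees and Spectral Radius of Fr\'echet Mean and Median Graphs}
\institute{}
\maketitle

\begin{abstract}
Ferguson and Meyer proved that a sample of graphs with few edges has Fr\'echet mean and median graphs with few edges. An edge count does not say where the edges go. We ask whether averaging can create hubs and dense subgraphs that no graph in the sample has. For the adjacency spectral pseudometric we show that it can, and we determine by how much. If the sample has maximum degree $\Delta$, then every mean and every median has maximum degree at most $4\Delta^2$, whatever the number of vertices. The square is necessary. There are pairs of $\Delta$-regular triangle-free graphs for which every mean has a largest eigenvalue of order $\Delta^2$, and has a constant fraction of its edges in a subgraph with minimum degree of order $\Delta^2$. Medians show the same growth. More generally, for $p\ge1$, the degree moment of order $p$ of a mean or median is controlled by the moment of order $2p-1$ of the sample, and by no lower one. The number of edges is therefore the only such moment that is inherited.
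\end{abstract}

\section{Introduction}
Let $\cG$ be the set of simple graphs on the vertices $\{1,\ldots,n\}$, and let $d$ be a metric or a pseudometric on $\cG$. We identify each graph with its adjacency matrix. Following Fr\'echet \cite{frechet}, one locates the center of a sample $\{A^{(1)},\ldots,A^{(N)}\}$ of graphs by minimizing its dispersion.

\begin{definition}
A sample Fr\'echet mean graph is a minimizer over $\cG$ of $\widehat F_2$, and a sample Fr\'echet median graph is a minimizer over $\cG$ of $\widehat F_1$, where
\begin{equation}
\widehat F_2(A)=\frac1N\sum_{k=1}^N d^2(A,\Ak),\qquad
\widehat F_1(A)=\frac1N\sum_{k=1}^N d(A,\Ak).
\end{equation}
\end{definition}
There may be many minimizers. Both our upper and our lower bounds hold for every one of them.

Ferguson and Meyer \cite{fm-edges} asked which structural properties pass from a sample to its mean and median, and they bounded the number of edges. For the adjacency spectral pseudometric, their bound is nine times the average number of edges in the sample. Finer information is available for particular random models and other distances. Meyer \cite{meyer} studies whether the mean retains the communities of a stochastic block model. Feng, Tang and Hu \cite{feng} show that the means of an Erd\H{o}s--R\'enyi graph are almost regular when Laplacians are compared in the Frobenius norm. We know of no earlier result on the degrees of the spectral mean of an arbitrary sample, beyond what the edge count implies.

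\subsection{Our main contributions}
We study the local version of the question in \cite{fm-edges}: if no graph in the sample has a vertex of large degree, can the mean or the median have one?

Suppose that all degrees in the sample are at most $\Delta$. The edge bound still allows the spectral mean to have degrees of order $n$, and a largest eigenvalue of order $\sqrt{n\Delta}$. We bound both by $4\Delta^2$, so bounded degree is inherited. One would expect the true bound on the largest eigenvalue to be linear in $\Delta$, since the mean is fitted to spectra that lie in $[-\Delta,\Delta]$. Our main result is that the quadratic order is attained. To fit the bulk of the average spectrum, every mean is forced to have a few very large eigenvalues, and with them a large dense subgraph.

For a truncated distance, which keeps only the top few eigenvalues, the algorithm of \cite{fm-spectral} relies on the top eigenvalues of the mean being close to their sample averages. We show that for the full spectrum this can fail by an unbounded factor, throughout the sparse range $1\ll\Delta\ll n$.

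\section{Preliminaries and Notations}
For $A\in\cG$, we write $\deg_A(v)$ for the degree of the vertex $v$, and $\Delta(A)$ for the maximum degree. The degree moment of order $p>0$, and the volume of a set $S$ of vertices, are
\begin{equation}
D_p(A)=\sum_{v=1}^n\deg_A(v)^p,\qquad \vol_A(S)=\sum_{v\in S}\deg_A(v).
\end{equation}
Thus $D_1(A)$ is twice the number of edges. The vector $\lambda(A)$ lists the eigenvalues $\lambda_1(A)\ge\cdots\ge\lambda_n(A)$. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\op$ for the operator norm. Recall that $\|\lambda(A)\|^2=D_1(A)$ and that $\|A\|_\op=\lambda_1(A)\le\Delta(A)$.

The blow-up $B[t]$ of a graph $B$ replaces each vertex by $t$ independent vertices, and each edge by a complete bipartite graph. This multiplies the degrees and the nonzero eigenvalues by $t$. We write $L\cdot B$ for the disjoint union of $L$ copies of $B$. A graph with fewer than $n$ vertices is regarded as an element of $\cG$ by adding isolated vertices.

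\subsection{Distances between graphs}
\begin{definition}
The Hamming distance and the adjacency spectral pseudometric between $A,A'\in\cG$ are
\begin{equation}
d_H(A,A')=\sum_{u<v}|A_{uv}-A'_{uv}|,\qquad
d_\lambda(A,A')=\|\lambda(A)-\lambda(A')\|.
\end{equation}
\end{definition}
The Hoffman--Wielandt inequality \cite{hw} states that real symmetric $n\times n$ matrices $X,Y$ satisfy
\begin{equation}
\|\lambda(X)-\lambda(Y)\|\le\|X-Y\|_F.\label{hw}
\end{equation}
For diagonal matrices, it says that sorting two vectors does not increase their distance. Below, ``sorted'' means nonincreasing.

\section{Main Results}
\begin{definition}
The maximum degree and the spectral radius of the sample are
\begin{equation}
\Delta_N=\max_k\Delta(\Ak),\qquad \rho_N=\max_k\lambda_1(\Ak).
\end{equation}
\end{definition}
The first theorem limits how far averaging can raise the degrees.

\begin{theorem}\label{thm-upper}
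Let $M$ be a Fr\'echet mean or median graph of $\{A^{(1)},\ldots,A^{(N)}\}$. If $d=d_H$, then $\Delta(M)\le2\Delta_N$. If $d=d_\lambda$, then
\begin{equation}
\lambda_1(M)\le\Delta(M)\le4\rho_N^2\le4\Delta_N^2,\label{upper-max}
\end{equation}
and, for every real $p\ge1$,
\begin{equation}
D_p(M)\le4^p\max_kD_{2p-1}(\Ak).\label{upper-moment}
\end{equation}
When $M$ is a mean, the maxima over $k$ in $\rho_N$ and in (\ref{upper-moment}) can be replaced by averages.
\end{theorem}
\begin{proof}
See Lemmata~\ref{lem-hamming} and~\ref{lem-upper}.
\end{proof}

\begin{remark}
The graphs $K_{\Delta,\Delta}$ and $K_{1,\Delta^2}$ have the same nonzero eigenvalues, so a tie can give \emph{some} mean a vertex of degree $\Delta^2$. The next theorem is of a different nature. It concerns \emph{every} minimizer, and it concerns $\lambda_1$, which is the same for cospectral graphs.
\end{remark}

\begin{theorem}\label{thm-lower}
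Let $d=d_\lambda$. There are absolute constants $c,C>0$ with the following property. For all integers $\Delta\ge C$ and $n\ge C\Delta$, there are a sample of two graphs and a sample of four graphs in $\cG$, all triangle-free and of maximum degree at most $\Delta$, such that every mean $M$ of the first sample and every median $M$ of the second satisfy
\begin{equation}
\lambda_1(M)\ge c\,\min\big\{\Delta^2,\;(n\Delta^2)^{1/3}\big\}.\label{lower}
\end{equation}
If $n\ge\Delta^4$, then $M$ also has a subgraph with at least $cn/\Delta$ vertices and minimum degree at least $c\Delta^2$.

For infinitely many $\Delta$, and for each of them infinitely many $n$, both graphs of the first sample can be taken to be $\Delta$-regular.
\end{theorem}
\begin{proof}
The theorem follows from Lemma~\ref{lem-lower}, with the parameters chosen in Subsection~\ref{sec-lower}.
\end{proof}

\begin{remark}
For $n\ge\Delta^4$, the two theorems show that the worst case is of order exactly $\Delta^2$ for the maximum degree, for the spectral radius, and for the degeneracy (the largest minimum degree of a subgraph). The dense subgraph has at least $c^2n\Delta/2$ edges, while $M$ has at most $2n\Delta$ edges by (\ref{upper-moment}). It therefore contains a constant fraction of the edges of $M$.

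For $\Delta\ll n\ll\Delta^4$, the ratio $\lambda_1(M)/\Delta$ still tends to infinity, but we have not determined its worst-case order. We have not optimized the constants, and our value of $C$ is very large.
\end{remark}

The samples of Theorem~\ref{thm-lower} are special, because they have to attain the exponent $2$. Superlinear growth only requires a negative third moment.

\begin{theorem}\label{thm-general}
Let $d=d_\lambda$. Fix graphs $B_1,\ldots,B_N$ with at most $h$ vertices, and let $z$ be the average of their spectra after each graph has been padded to $2h$ vertices. Suppose that $\sum_iz_i^3<0$. Then there are $c,C>0$, depending only on $B_1,\ldots,B_N$, such that for all integers $t\ge C$, $L\ge t^2$ and $n\ge CtL$, every mean $M$ of $\{L\cdot B_1[t],\ldots,L\cdot B_N[t]\}$ satisfies $\lambda_1(M)\ge c\,t^{7/5}$.
\end{theorem}
\begin{proof}
See Subsection~\ref{sec-general}.
\end{proof}
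These samples have maximum degree at most $ht$. The hypothesis holds, for instance, when $B_1$ is a $5$-cycle and $B_2$ consists of two disjoint edges.

Finally, we see that the heredity found in \cite{fm-edges} extends to no higher moment.

\begin{corollary}
Let $d=d_\lambda$, $p\ge1$ and $s>0$. An inequality
\[
D_p(M)\le C_{p,s}\max_kD_s(\Ak),
\]
valid for all $n$, all samples and all their means $M$, exists if and only if $s\ge2p-1$. The same holds for medians. In particular, one can take $s=p$ only when $p=1$.
\end{corollary}
\begin{proof}
Since $D_s$ is nondecreasing in $s$, the condition is sufficient by (\ref{upper-moment}). The samples of Theorem~\ref{thm-lower} with $n=\Delta^4$ have $D_s(\Ak)\le n\Delta^s$ and $D_p(M)\ge c^{p+1}n\Delta^{2p-1}$. Letting $\Delta\to\infty$ shows that it is necessary.\qed
\end{proof}

\section{Proofs of the main results}
The upper bounds, in Subsections~\ref{sec-hamming} and~\ref{sec-upper}, come from deleting edges of a minimizer.

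The lower bounds rest on the inequality $\tr A^3\ge0$, which every graph satisfies and which an average of spectra can violate. Suppose that the average spectrum has third moment $-\tau<0$. A graph can make up this deficit with $\tau/\theta^3$ extra eigenvalues equal to $\theta$, and these add $\tau/\theta$ to its squared distance from the average. Larger eigenvalues are thus cheaper. In Subsection~\ref{sec-third} we prove that a graph close to such an average must have large eigenvalues. In Subsection~\ref{sec-construction} we construct one graph that is very close, so that every mean is at least as close. Subsection~\ref{sec-median} treats the medians, and Subsections~\ref{sec-lower} and~\ref{sec-general} complete the proofs.

\subsection{The mean and median graphs for the Hamming distance}\label{sec-hamming}
\begin{lemma}\label{lem-hamming}
If $M$ is a mean or a median for $d_H$, then $\Delta(M)\le2\Delta_N$.
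\end{lemma}
\begin{proof}
Let $v$ be a vertex, and let $s_k\le\Delta_N$ be the number of edges at $v$ that $M$ shares with $\Ak$. Deleting all edges of $M$ at $v$ changes $d_H(M,\Ak)$ by $2s_k-\deg_M(v)$. If $\deg_M(v)>2\Delta_N$, then all $N$ distances decrease, which is impossible.\qed
\end{proof}

\subsection{The mean and median graphs for the adjacency spectral pseudometric}\label{sec-upper}
We say that $M\in\cG$ is \emph{nearest} to a sorted vector $x\in\mathbb{R}^n$ if it minimizes $\|\lambda(A)-x\|$ over $A\in\cG$. Weiszfeld's reweighting \cite{weiszfeld} allows us to treat means and medians together.

\begin{lemma}\label{lem-weights}
Let $M$ be a mean or a median for $d_\lambda$. There are weights $w_k\ge0$, with sum $1$, such that $M$ is nearest to $x=\sum_kw_k\lambda(\Ak)$. For a mean, one can take $w_k=1/N$.
\end{lemma}
\begin{proof}
For any such weights, $\sum_kw_kd_\lambda^2(A,\Ak)-\|\lambda(A)-x\|^2$ does not depend on $A$. This settles the case of a mean.

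Let $M$ be a median, and put $\delta_k=d_\lambda(M,\Ak)$. If some $\delta_k$ is zero, give that index all the weight. Otherwise, every $A\in\cG$ satisfies
\[
\sum_k\frac{d_\lambda^2(A,\Ak)}{\delta_k}\ge\sum_k\big(2d_\lambda(A,\Ak)-\delta_k\big)\ge\sum_k\delta_k,
\]
with equality for $A=M$. We take $w_k$ proportional to $1/\delta_k$.\qed
\end{proof}

\begin{lemma}\label{lem-round}
Let $M$ be nearest to a sorted vector $x$. Write $M=U\diag(\lambda(M))U^T$ with $U$ orthogonal, and let $X=U\diag(x)U^T$. Then $X_{uv}\ge1/2$ for every edge $uv$ of $M$.
\end{lemma}
\begin{remark}
This is a spectral counterpart of the majority rule for Hamming medians. The matrix $X$ is the weighted average of the sample matrices, after each has been rotated to the eigenbasis of $M$. Adjacency criteria of this kind are familiar in spectral extremal graph theory; see for instance \cite{breen}.
\end{remark}
\begin{proof}[of Lemma~\ref{lem-round}]
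Let $M'$ be $M$ without the edge $uv$. By (\ref{hw}),
\[
\|M-X\|_F=\|\lambda(M)-x\|\le\|\lambda(M')-x\|\le\|M'-X\|_F.
\]
Hence $(1-X_{uv})^2\le X_{uv}^2$.\qed
\end{proof}

To pass from eigenvalues back to degrees, we use the three lines theorem for Schatten norms \cite[Ch.~2]{simon}. Let $Z(\zeta)$ be an entire matrix-valued function, bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Suppose that $\|Z(\zeta)\|_\op\le1$ when $\operatorname{Re}\zeta=0$, and that $\|Z(\zeta)\|_F^2\le a$ when $\operatorname{Re}\zeta=1$. Then, for $p\ge1$, the singular values $s_i$ of $Z(1/p)$ satisfy $\sum_is_i^{2p}\le a$.

\begin{lemma}\label{lem-schatten}
For every $A\in\cG$ and $p\ge1$, we have $\sum_i|\lambda_i(A)|^{2p}\le D_{2p-1}(A)$.
\end{lemma}
\begin{proof}
Discard the isolated vertices, and let $D$ be the diagonal matrix of degrees. Put $Z(\zeta)=D^{(p\zeta-1)/2}AD^{(p\zeta-1)/2}$, so that $Z(1/p)=A$. When $\operatorname{Re}\zeta=0$, the matrix $Z(\zeta)$ differs by unitary factors from $D^{-1/2}AD^{-1/2}$. The latter is symmetric and similar to a stochastic matrix, so it has norm at most $1$. When $\operatorname{Re}\zeta=1$, the inequality of arithmetic and geometric means gives
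\[
\|Z(\zeta)\|_F^2=\sum_{u,v}A_{uv}\big(\deg_A(u)\deg_A(v)\big)^{p-1}\le\sum_{u,v}A_{uv}\deg_A(u)^{2p-2}=D_{2p-1}(A).
\]
The three lines theorem completes the proof.\qed
\end{proof}

\begin{lemma}\label{lem-upper}
Let $M$ and $w_k$ be as in Lemma~\ref{lem-weights}. For every $p\ge1$,
\[
\Delta(M)\le4\Big(\sum_kw_k\lambda_1(\Ak)\Big)^2,\qquad
D_p(M)\le4^p\sum_kw_kD_{2p-1}(\Ak).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-round}, every vertex $v$ satisfies
\begin{equation}
\deg_M(v)\le4\sum_uX_{uv}^2=4\sum_iU_{vi}^2\,x_i^2.\label{row}
\end{equation}
The matrix $(U_{vi}^2)$ is doubly stochastic, and $|x_i|\le\sum_kw_k\lambda_1(\Ak)$. This gives the first bound. For the second, raise (\ref{row}) to the power $p$, sum over $v$, and use Jensen's inequality twice:
\[
D_p(M)\le4^p\sum_i|x_i|^{2p}\le4^p\sum_kw_k\sum_i|\lambda_i(\Ak)|^{2p}.
\]
Now apply Lemma~\ref{lem-schatten}.\qed
\end{proof}

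\subsection{The average spectra with a negative third moment}\label{sec-third}
The next lemma is a stable and local form of the inequality $\tr A^3\ge0$.

\begin{lemma}\label{lem-third}
Let $A\in\cG$, let $x\in\mathbb{R}^n$, and put $\rho=\max_i|x_i|$ and $\varepsilon=\|\lambda(A)-x\|$. Let $S$ be a set of vertices, and let $\Pi$ be the coordinate projection onto the complement of $S$. Then
\begin{equation}
-\sum_ix_i^3\le3\rho\|x\|\varepsilon+\big(4\rho+\|\Pi A\|_\op\big)\varepsilon^2+2\rho\vol_A(S).\label{third}
\end{equation}
\end{lemma}
\begin{proof}
Write $A=U\diag(\lambda(A))U^T$ with $U$ orthogonal, and put $X=U\diag(x)U^T$ and $E=A-X$. These matrices commute, $\|X\|_\op=\rho$, and $\|E\|_F=\varepsilon$. We have
\[
A^3=X^3+3X^2E+(2X+A)E^2.
\]
Multiply by $\Pi$ and take traces. The entries of $A^3$ are nonnegative, $\|X^2\|_F\le\rho\|x\|$, and $E^2$ is positive semidefinite with trace $\varepsilon^2$. Therefore
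\begin{equation}
0\le\tr(\Pi X^3)+3\rho\|x\|\varepsilon+\big(2\rho+\|\Pi A\|_\op\big)\varepsilon^2.\label{third-step}
\end{equation}
The matrix $X^3+\rho X^2$ is positive semidefinite, and $(X^2)_{vv}$ is the squared norm of row $v$ of $A-E$. Hence
\[
-(X^3)_{vv}\le\rho\,(X^2)_{vv}\le2\rho\deg_A(v)+2\rho\,(E^2)_{vv}.
\]
Summing over $v\in S$ gives $\tr(\Pi X^3)\le\sum_ix_i^3+2\rho\vol_A(S)+2\rho\varepsilon^2$, which we substitute into (\ref{third-step}).\qed
\end{proof}

\subsubsection{The two samples.}
Knudsen and McDonald \cite{knudsen} showed that the sorted spectra of nonnegative symmetric matrices do not form a convex set. We need an example of nonconvexity with additional arithmetic structure.

Let $P$ be the disjoint union of three Petersen graphs, and let $T$ be the Tutte--Coxeter graph. Both are $3$-regular and triangle-free, and both have $30$ vertices. Their spectra \cite{bc}, and the sum $z=\lambda(P)+\lambda(T)$, are
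\[
\begin{array}{c|ccccccc}
\text{positions}&\;1\;&\;2\text{--}3\;&\;4\text{--}10\;&\;11\text{--}18\;&\;19\text{--}20\;&\;21\text{--}29\;&\;30\;\\ \hline
\lambda(P)&3&3&1&1&-2&-2&-2\\
\lambda(T)&3&2&2&0&0&-2&-3\\
z&6&5&3&1&-2&-4&-5
\end{array}
\]
Fix a prime $q\ge7$, an even integer $b\ge2$ and an integer $r\ge1$, and put
\begin{equation}
t=bq,\qquad L=r(q^3-q^2).
\end{equation}
Our samples are
\begin{align*}
\mathcal{A}_2&=\big\{L\cdot P[2t],\;L\cdot T[2t]\big\},&&\text{for } n\ge60tL,\\
\mathcal{A}_4&=\big\{L\cdot P[3t],\;L\cdot T[3t/2],\;L\cdot T[3t],\;L\cdot P[3t/2]\big\},&&\text{for } n\ge90tL.
\end{align*}
All these graphs are triangle-free, with maximum degree at most $9t$.

Let $\alpha,\beta\in\mathbb{R}^n$ be obtained from $\lambda(P),\lambda(T)$ by repeating each entry $L$ times and inserting $n-30L$ zeros after position $18L$. Both vectors are sorted, so $\lambda(L\cdot P[s])=s\alpha$ and $\lambda(L\cdot T[s])=s\beta$. From here to the end of Subsection~\ref{sec-lower},
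\[
x=t(\alpha+\beta)
\]
denotes the average spectrum of $\mathcal{A}_2$. The table gives
\begin{gather}
\|\alpha\|^2=\|\beta\|^2=90L,\qquad\langle\alpha,\beta\rangle=77L,\label{gram}\\
\max_i|x_i|=6t,\qquad\|x\|^2=334Lt^2,\qquad\sum_ix_i^3=-54Lt^3.\label{moments}
\end{gather}

\subsection{The mean graphs of the first sample}\label{sec-construction}
We first show how to reverse the sign of a spectrum, at the price of a few large eigenvalues.

\begin{lemma}\label{lem-reverse}
Let $q$ be an odd prime, and let $B$ be a graph with $h$ vertices and chromatic number at most $q$. There is a graph $\Gamma_q(B)$ with $hq^3$ vertices whose spectrum consists of $q^3-q^2$ copies of $-q\lambda(B)$, one copy of $q^2\lambda(B)$, and zeros.
\end{lemma}
\begin{remark}
The adjacency relation below is that of the elliptic affine polar graph $VO_4^-(q)$ \cite{bvm}, imposed along the edges of $B$. The eigenvalues $q^2\lambda(B)$ carry only a fraction $1/q$ of the squared norm of the spectrum, yet they offset the entire third moment of the others. The same balance occurs in Alon's triangle-free pseudorandom graphs \cite{alon}.
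\end{remark}
\begin{proof}[of Lemma~\ref{lem-reverse}]
Let $Q(u)=u^{q+1}$ and $\Tr(u)=u+u^q$ be the norm and the trace from $\F_{q^2}$ to $\F_q$. We have $Q(w+a\xi)=Q(w)+a\Tr(\xi^qw)+a^2Q(\xi)$ for $a\in\F_q$. Let $\psi$ be a nontrivial additive character of $\F_q$. The norm takes the value $0$ once and every other value $q+1$ times, so
\begin{equation}
\sum_{w\in\F_{q^2}}\psi\big(aQ(w)\big)=1-(q+1)=-q\qquad(a\in\F_q,\ a\ne0).\label{gauss}
\end{equation}
Fix a proper coloring $i\mapsto\sigma_i\in\F_q$ of $B$. The vertex set of $\Gamma_q(B)$ is $V(B)\times\F_{q^2}\times\F_q$. We join $(i,u,s)$ and $(j,u',s')$ when $ij$ is an edge of $B$ and
\[
(\sigma_j-\sigma_i)(s'-s)=Q(u'-u).
\]
This relation is symmetric and has no loops. For an edge $ij$, put $\delta=\sigma_j-\sigma_i\ne0$. The neighbors of $(i,u,s)$ with first coordinate $j$ are the vertices $(j,u+w,s+Q(w)/\delta)$, with $w\in\F_{q^2}$.

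The characters of $\F_{q^2}\times\F_q$ are $\chi(u,s)=\psi(\Tr(\xi^qu)+as)$, with $(\xi,a)\in\F_{q^2}\times\F_q$. For each of them, the functions $f(i)\chi(u,s)$ form an $h$-dimensional invariant subspace of the adjacency operator, and the whole space is the direct sum of these $q^3$ subspaces. On the subspace of $\chi$, the operator acts by the matrix whose entries vanish off the edges of $B$ and are equal to
\[
m_{ij}=\sum_{w}\psi\Big(\Tr(\xi^qw)+\frac a\delta Q(w)\Big)
\]
on the edges. If $a=0$, this matrix is $q^2B$ for $\xi=0$, and is zero for $\xi\ne0$. If $a\ne0$, we complete the square and use (\ref{gauss}):
\[
m_{ij}=\psi\Big(-\frac\delta aQ(\xi)\Big)\sum_w\psi\Big(\frac a\delta Q\big(w+\tfrac\delta a\xi\big)\Big)=-q\,\omega_i\overline{\omega_j},
\]
where $\omega_i=\psi(\sigma_iQ(\xi)/a)$. The matrix is then similar to $-qB$. There are $q^3-q^2$ characters with $a\ne0$.\qed
\end{proof}

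\begin{lemma}\label{lem-close}
If $n\ge60tL$, there is a graph $H\in\cG$ with
\begin{equation}
\|\lambda(H)-x\|^2\le189\,Lt^2/q.\label{close}
\end{equation}
Consequently, every mean of $\mathcal{A}_2$ satisfies the same bound.
\end{lemma}
\begin{proof}
Let $W(a,\ell)$ consist of an edge $uv$, of $a$ vertices joined to both $u$ and $v$, and of $\ell$ leaves attached to each of $u$ and $v$. This graph is $3$-colorable. An eigenvector with a nonzero eigenvalue $\theta$ is determined by its values at $u$ and $v$. Taking these values equal, and then opposite, we find that the nonzero eigenvalues are the nonzero roots of
\[
\theta^2-\theta-(2a+\ell)\qquad\text{and of}\qquad\theta^2+\theta-\ell.
\]
We use the following five graphs.
\[
\begin{array}{c|ccccc}
\text{graph}&W(4,12)&W(3,0)[2]&K_{5,5}&W(6,0)&W(1,0)\\ \hline
\text{vertices}&30&10&10&8&3\\
\text{nonzero spectrum}\;&\;5,3,-4,-4\;&\;6,-2,-4\;&\;5,-5\;&\;4,-1,-3\;&\;2,-1,-1
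\end{array}
\]
Let $B_+$ be the disjoint union of the first three, and let $B_-$ be the disjoint union of six copies of $W(6,0)$ and one copy of $W(1,0)$. They have $50$ and $51$ vertices respectively, and $\|\lambda(B_-)\|^2=162$. Taken together, the nonzero entries of $\lambda(B_+)$ and of $-\lambda(B_-)$ are $6,5,3,1,-2,-4,-5$, with multiplicities $1,2,7,8,2,9,1$. These are exactly the entries of $z$.

Let $H$ be the disjoint union of $L\cdot B_+[t]$ and $r\cdot\Gamma_q(B_-)[b]$. Since $q\ge7$, its number of vertices is
\[
50tL+51rbq^3=\Big(50+\frac{51}{q-1}\Big)tL\le60tL.
\]
By Lemma~\ref{lem-reverse}, the nonzero eigenvalues of $H$ are those in $L$ copies of $tz$ and in $r$ copies of $tq\lambda(B_-)$. Replacing the latter by zeros turns $\lambda(H)$ into a rearrangement of $x$. Hence, by (\ref{hw}),
\[
\|\lambda(H)-x\|^2\le162\,rt^2q^2=\frac{162\,Lt^2}{q-1}\le\frac{189\,Lt^2}{q}.
\]
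A mean of $\mathcal{A}_2$ is nearest to $x$ by Lemma~\ref{lem-weights}, so it is at least as close as $H$.\qed
\end{proof}

\subsection{The median graphs of the second sample}\label{sec-median}
The spectra of the graphs in $\mathcal{A}_4$ form a quadrilateral whose diagonals cross at $x$. The sum of the distances to its corners therefore grows quadratically in every direction around $x$.

\begin{lemma}\label{lem-median}
Every median $M$ of $\mathcal{A}_4$ satisfies $\|\lambda(M)-x\|^2\le70\,\|\lambda(H)-x\|^2$, where $H$ is the graph of Lemma~\ref{lem-close}.
\end{lemma}
\begin{proof}
Let $y_1,\ldots,y_4$ be the four spectra, and put $\Phi(y)=\sum_k\|y-y_k\|$ and $\nu=t\sqrt L$. The vectors $g_k=x-y_k$ are
\[
-t(2\alpha-\beta),\qquad\tfrac t2(2\alpha-\beta),\qquad-t(2\beta-\alpha),\qquad\tfrac t2(2\beta-\alpha).
\]
By (\ref{gram}), the vectors $2\alpha-\beta$ and $2\beta-\alpha$ have squared norm $142L$ and inner product $25L$. Thus $\|g_k\|\ge5\nu$, and the unit vectors $u_k=g_k/\|g_k\|$ satisfy
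\begin{equation}
\sum_ku_k=0,\qquad\sum_k\langle u_k,e\rangle^2\le2\Big(1+\frac{25}{142}\Big)\|e\|^2\le3\|e\|^2\quad(e\in\mathbb{R}^n).\label{frame}
\end{equation}
For any $e$ we have $\|g_k+e\|\le\|g_k\|+\langle u_k,e\rangle+\|e\|^2/(2\|g_k\|)$. Summing over $k$, with $e=\lambda(H)-x$, gives
\begin{equation}
\Phi(\lambda(H))-\Phi(x)\le\frac{2}{5\nu}\|\lambda(H)-x\|^2.\label{phi-upper}
\end{equation}
Now let $e=\lambda(M)-x$ and $a_k=g_k+e$. Comparing $M$ with the empty graph, we get
\[
\|a_k\|\le\Phi(\lambda(M))\le\Phi(0)=9\sqrt{90}\,\nu\le86\nu.
\]
The vectors $a_k$ and $e$ have the same component orthogonal to $u_k$, so
\[
\|e\|^2-\langle u_k,e\rangle^2=\|a_k\|^2-\langle u_k,a_k\rangle^2\le172\nu\,\big(\|a_k\|-\langle u_k,a_k\rangle\big).
\]
We sum over $k$. By (\ref{frame}), the left sides add up to at least $\|e\|^2$, and $\sum_k\langle u_k,a_k\rangle=\Phi(x)$. Hence $\|e\|^2\le172\nu\,(\Phi(\lambda(M))-\Phi(x))$. Since $\Phi(\lambda(M))\le\Phi(\lambda(H))$, the lemma follows from (\ref{phi-upper}).\qed
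\end{proof}

\subsection{The spectral radius and the dense subgraphs when $d=d_\lambda$}\label{sec-lower}
Let $\gamma=14000$. By Lemmata~\ref{lem-close} and~\ref{lem-median}, every mean $M$ of $\mathcal{A}_2$ and every median $M$ of $\mathcal{A}_4$ satisfy
\begin{equation}
\|\lambda(M)-x\|^2\le\gamma Lt^2/q.\label{both-close}
\end{equation}

\begin{lemma}\label{lem-lower}
Let $q\ge10^3\gamma$, and let $M$ be a mean of $\mathcal{A}_2$ or a median of $\mathcal{A}_4$. Then $\lambda_1(M)\ge40\,tq/\gamma$. Moreover, $M$ has a subgraph with at least $L/324$ vertices and minimum degree at least $q^2/(4\gamma^2)$.
\end{lemma}
\begin{proof}
Let $A$ be any graph with $\|\lambda(A)-x\|^2\le\eta Lt^2$, where $0<\eta\le10^{-3}$. We substitute (\ref{moments}) into (\ref{third}) and divide by $Lt^3$. Since $18\sqrt{334\eta}+24\eta<14$, every set $S$ of vertices satisfies
\begin{equation}
40\le\frac{\eta\,\|\Pi A\|_\op}{t}+\frac{12\vol_A(S)}{Lt^2}.\label{key}
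\end{equation}
In particular, $S=\emptyset$ gives
\begin{equation}
\lambda_1(A)\ge40\,t/\eta.\label{radius}
\end{equation}
By (\ref{both-close}), we can take $A=M$ and $\eta=\gamma/q$. This proves the first claim.

Keep this value of $\eta$, and put $j=1/(4\eta^2)$. Delete vertices of $M$ one at a time, always choosing one whose current degree is less than $j$, for as long as possible. Let $S$ be the set of remaining vertices. In the subgraph induced by $S$, all degrees are at least $j$, so it remains to bound $|S|$ from below.

Orient every edge that is not contained in $S$ away from its endpoint that was deleted first, and let $Y$ be the $0/1$ matrix of these arcs. Then $\Pi M=\Pi(Y+Y^T)$. The row sums of $Y$ are less than $j$. Its column sums are at most $\Delta(M)$, and $\Delta(M)\le4(9t)^2=324t^2$ by Theorem~\ref{thm-upper}. The squared operator norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum, so
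\[
\|\Pi M\|_\op\le2\sqrt{324\,t^2j}=18\,t/\eta.
\]
Now (\ref{key}) gives $\vol_M(S)\ge Lt^2$. Using $\Delta(M)\le324t^2$ once more, we obtain $|S|\ge L/324$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-lower}]
Let $R=\min\{\Delta,(n/\Delta)^{1/3}\}$. If $C$ is large enough, Bertrand's postulate gives a prime $q\ge10^3\gamma$ with $R/36\le q\le R/18$. Let $b$ be the largest even integer with $9bq\le\Delta$. Then $b\ge2$ and $\Delta/18\le t\le\Delta/9$. Let $r$ be the largest integer with $90tr(q^3-q^2)\le n$. Since $90tq^3\le10\Delta(R/18)^3\le n$, we have $r\ge1$, and therefore $L\ge n/(180t)\ge n/(20\Delta)$.

The samples $\mathcal{A}_2$ and $\mathcal{A}_4$ lie in $\cG$ and have maximum degree at most $\Delta$. We have $tq\ge\Delta R/648$, and $\Delta R=\min\{\Delta^2,(n\Delta^2)^{1/3}\}$, so Lemma~\ref{lem-lower} gives (\ref{lower}). If $n\ge\Delta^4$, then $q\ge\Delta/36$, and the same lemma gives the dense subgraph.

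For the last assertion, take any prime $q\ge10^3\gamma$, any $r\ge1$, $b=2$ and $n=60tL$. Both graphs of $\mathcal{A}_2$ are then regular of degree $\Delta=12q$, and Lemma~\ref{lem-lower} applies with $t=\Delta/6$ and $L=n/(10\Delta)$.\qed
\end{proof}

\begin{remark}
Approximate minimizers have large eigenvalues as well. For the sample $\mathcal{A}_2$, (\ref{gram}) gives $\widehat F_2(A)=\|\lambda(A)-x\|^2+26Lt^2$. Suppose that $\widehat F_2(A)\le(1+\epsilon)\min\widehat F_2$, with $\epsilon\le10^{-5}$ and $q\ge10^3\gamma$. By (\ref{close}), we can apply (\ref{radius}) with $\eta=26\epsilon+190/q$. Thus $\lambda_1(A)$ is at least a constant times $\Delta\min\{R,1/\epsilon\}$, whichever algorithm produced $A$.
\end{remark}

\subsection{The mean graphs of other blown-up samples}\label{sec-general}
A general vector $z$ need not split as it did in Lemma~\ref{lem-close}. We can still approximate its entries one at a time, with a larger error.

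\begin{proof}[of Theorem~\ref{thm-general}]
Implied constants depend only on $B_1,\ldots,B_N$. Let $x$ be the average spectrum of the sample. For large $C$ we have $n\ge2hL$, so no positive eigenvalue is averaged with a negative one. The nonzero entries of $x$ are then those of $tz$, each repeated $L$ times. Choose a prime $q$ with $t^{2/5}/2\le q\le t^{2/5}$. We build a graph $H$ as a disjoint union.

For each $z_i>0$, take $L$ complete graphs on $\lceil tz_i\rceil$ vertices. Each has one eigenvalue within $1$ of $tz_i$, and the squares of its other eigenvalues add up to $O(t)$.

For each $z_i<0$, let $b_i=\lfloor t|z_i|/(q^2-q)\rfloor$, which is positive for large $t$. Take $\lfloor L/(q^3-q^2)\rfloor$ copies of $\Gamma_q(K_q)[b_i]$. By Lemma~\ref{lem-reverse}, each copy has $q^3-q^2$ eigenvalues equal to $-b_i(q^2-q)$, and this number is within $q^2$ of $tz_i$. The squares of its other eigenvalues add up to at most $2b_i^2q^6=O(t^2q^2)$. Fewer than $q^3$ of the $L$ entries $tz_i$ are left without a matching eigenvalue.

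The graph $H$ has $O(tL)$ vertices. For large $C$ it belongs to $\cG$, and every unmatched nonzero entry of $x$ or of $\lambda(H)$ can be matched with a zero of the other vector. By (\ref{hw}), and since $L\ge t^2$,
\[
\|\lambda(H)-x\|^2=O\big(Lt+Lq^4+Lt^2/q+q^3t^2\big)=O\big(Lt^{8/5}\big).
\]
A mean $M$ satisfies the same bound. Lemma~\ref{lem-third}, with $S=\emptyset$, now gives
\[
Lt^3\,\Big|\sum_iz_i^3\Big|\le O\big(Lt^{14/5}\big)+\lambda_1(M)\,O\big(Lt^{8/5}\big).
\]
For large $t$, it follows that $\lambda_1(M)\ge c\,t^{7/5}$.\qed
\end{proof}

\end{document}
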